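\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{d_{TV}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Rk}{\mathrm{Rk}}
\newcommand{\Id}{\mathrm{Id}}

\title{Parity Learning in the Robust Shuffle Model:\\ Uniform Examples and Arbitrary Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nissim and Yan showed that distribution-free learning of $d$-bit parities takes $\Omega(2^{d/2})$ samples in the one-round shuffle model, if privacy must hold when only a third of the agents are honest. We prove an exponential lower bound that needs neither restriction. If privacy must hold when a fraction $\gamma<1$ of the agents is honest, then even weak learning from uniform, noiseless examples takes $\Omega(2^{d/(2L)})$ samples, where $L=\lceil 1/(1-\gamma)\rceil$. We give protocols that match this bound up to $\poly(d)$ factors for every constant $\gamma\le 1/2$, where the answer is $2^{d/4}$, and for $\gamma=2/3,3/4,4/5,\ldots$. For distribution-free learning with error $\alpha$ and privacy parameter $\eps$, we raise the lower bound to $\Omega(2^{d/2}/(\alpha\eps\sqrt\gamma))$ and show that it is optimal to within $O(\sqrt d)$.
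\end{abstract}

\section{Introduction}

In a one-round shuffle protocol~\cite{Prochlo,EFMRTT,CSUZZ}, each of $n$ agents turns its input into messages, and an untrusted analyzer receives all messages without learning who sent them. The protocol is $\gamma$-robust if it remains differentially private whenever at least $\gamma n$ agents take part honestly~\cite{BCJM}. Parity learning is a standard test of the strength of a privacy model. A trusted curator learns $d$-bit parities from $O(d)$ examples, while local protocols need exponentially many, even when the examples are uniform and correctly labeled~\cite{KLNRS}.

Lower bounds for robust protocols have been obtained through pan-privacy~\cite{DNPRY}, following Balcer, Cheu, Joseph, and Mao~\cite{BCJM}. For $\gamma=1/3$, Cheu and Ullman~\cite{CU} proved that agnostic parity learning requires $\Omega(2^{d/2})$ samples. Nissim and Yan~\cite{NY} proved an $\Omega(2^{d/2}/\eps)$ bound for realizable, distribution-free learning. Both arguments give most agents dummy inputs that do not depend on the target: randomly labeled points in~\cite{CU}, and copies of one point in~\cite{NY}. A learner for the uniform distribution is allowed to fail on such inputs. As far as we know, it has remained possible that a robust protocol learns parities from $\poly(d)$ uniform examples.

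\paragraph{Our results.} We rule this out for every constant $\gamma<1$, and we also sharpen the distribution-free bound. In the informal statements $\delta$ is sufficiently small, and factors polynomial in $\log(1/\delta)$ are omitted.

\medskip
\noindent{\bf Theorem~\ref{thm:main}} (informal). {\em A $\gamma$-robust parity learner for the uniform distribution has sample complexity $\Omega(2^{d/(2L)}/\eps)$, where $L=\lceil 1/(1-\gamma)\rceil$. A $\gamma$-robust distribution-free learner with error $\alpha\le0.49(1-\gamma)$ has sample complexity $\Omega(2^{d/2}/(\alpha\eps\sqrt\gamma))$, provided $\gamma\ge\eps^22^{-d}$.}
\medskip

The second statement contains the theorem of~\cite{NY}. To prove the first, we produce the dummy inputs in stages. We divide the agents into $L$ blocks and, one block at a time, confine the examples of $L-1$ blocks to random subspaces of dimension about $d/L$. The labels stay correct, and the protocol cannot detect the change. These blocks now leave $d/L$ bits of the target undetermined, so they can serve as dummies for those bits.

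The exponent that comes out of this argument is smaller than $d/2$. We show that the loss is necessary.

\medskip
\noindent{\bf Theorems~\ref{thm:df}, \ref{thm:quarter} and~\ref{thm:high}} (informal). {\em There are $\gamma$-robust parity learners for the uniform distribution with sample complexity $2^{d/4}\poly(d,1/\gamma)/\eps$ for every $\gamma$, and $2^{(1-\gamma)d/2}\poly(d)/\eps$ for $\gamma\ge2/3$. There is a distribution-free learner with sample complexity $O(\sqrt d\,2^{d/2}/(\alpha\eps\sqrt\gamma))$.}
\medskip

The exponent for the uniform distribution is therefore exactly $d/(2L)$ for all constant $\gamma\le1/2$ and for all $\gamma=1-1/L$. For the remaining values of $\gamma$ we determine it only to within a factor of $3/2$. Our protocols need $\delta>0$, and their communication is at least exponential in $d$.

These bounds have two further consequences. First, for constant $\eps$ and $\alpha$ and for $\delta=2^{-d}$, polynomially many uniform examples suffice if and only if $1-\gamma=O((\log d)/d)$. Second, a pan-private algorithm with sufficiently small $\delta$, say $2^{-2d}$, needs $\Omega(2^{d/2})$ uniform examples to identify a parity~\cite[Section~3.2]{NY}. On this problem, robust shuffle protocols thus use polynomially fewer samples than any pan-private algorithm.

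\paragraph{Other related work.} Chen, Ghazi, Kumar, and Manurangsi~\cite{CGKM} prove an $\Omega(2^{d/(k+1)})$ bound for uniform examples when each agent sends $k$ messages. It needs no robustness, but it is trivial for $k\ge d$. With unrestricted communication some robustness is necessary for a lower bound, since Bitansky, Erabelli, Garg, and Ishai~\cite{BEGI} show that non-robust protocols can emulate any curator. The restriction to one round matters as well~\cite{BHNS}. The reduction to pan-privacy has recently been applied to sparse regression~\cite{ZTDMW}.

Our protocols use additive randomized encodings, introduced by Halevi, Ishai, Kushilevitz, and Rabin~\cite{HIKR}. Computationally secure robust encodings of general functions are known from obfuscation~\cite{HIKR,BF}. In Proposition~\ref{prop:robust} we derive from~\cite{BEGI} a statistically secure one that tolerates fewer than $n/3$ corruptions.

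\section{Preliminaries}

\subsection{Differential privacy and the shuffle model}

Throughout, $0<\eps\le1$, $0\le\delta\le1/2$ and $0<\gamma<1$. (The lower bounds hold for any $\eps=O(1)$, with a different constant in Proposition~\ref{prop:local}.) We write $P\approx_{\eps,\delta}Q$ if $P(T)\le e^\eps Q(T)+\delta$ and $Q(T)\le e^\eps P(T)+\delta$ for all events $T$. Two datasets are \emph{neighbors} if they differ in one entry.

\begin{definition}[differential privacy~\cite{DMNS}]
A mechanism $M$ is $(\eps,\delta)$-differentially private if $M(z)\approx_{\eps,\delta}M(z')$ for all neighbors $z,z'$.
\end{definition}

Since $1+e^\eps\le4$, we have the following.

\begin{fact}\label{fact:perturb}
If $P\approx_{\eps,\delta}Q$, $\TV(P,P')\le\zeta$ and $\TV(Q,Q')\le\zeta$, then $P'\approx_{\eps,\delta+4\zeta}Q'$.
\end{fact}

In a shuffle protocol, agent $i$ applies a randomizer $R_i$, with private coins, to its input $z_i$ and obtains a finite multiset of messages from a countable set. For $H\subseteq[n]$, let $S_H(z)$ be the multiset union of $R_i(z_i)$ over $i\in H$. The analyzer computes its output from $S_{[n]}(z)$. Several protocols can be run in parallel by tagging their messages.

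\begin{definition}[robustness~\cite{BCJM,NY}]
A shuffle protocol is $(\eps,\delta,\gamma)$-robust if $S_H$ is $(\eps,\delta)$-differentially private for every $H\subseteq[n]$ with $|H|\ge\gamma n$.
\end{definition}

\subsection{Private learning}

The parity concepts are $c_{v,b}(x)=\langle v,x\rangle+b$, where $v,x\in\F_2^d$ and $b\in\F_2$. Each agent holds one example from $Z=\F_2^d\times\F_2$. The error of a hypothesis $h:\F_2^d\to\F_2$ with respect to a concept $c$ and a distribution $P$ is $\Pr_{x\sim P}[h(x)\ne c(x)]$.

\begin{definition}[learning~\cite{Valiant,KLNRS}]
A protocol \emph{$\alpha$-learns under $P$} if, for every parity $c$, given $n$ independent examples $(x,c(x))$ with $x\sim P$, it outputs with probability at least $3/4$ a hypothesis of error at most $\alpha$. It is a \emph{distribution-free $\alpha$-learner} if this holds for every $P$.
\end{definition}

The hypothesis need not be a parity, and privacy is required on all datasets. Let $\chi_u(x)=(-1)^{\langle u,x\rangle}$ and $\hat f(u)=\E_x[f(x)\chi_u(x)]$ for uniform $x$. Parseval's identity gives:

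\begin{fact}\label{fact:parseval}
Every $f:\F_2^d\to[-1,1]$ satisfies $\sum_u\hat f(u)^2\le1$. Hence, for $\alpha<1/2$, a hypothesis has error at most $\alpha$ under the uniform distribution with respect to at most $(1-2\alpha)^{-2}$ of the concepts $c_{v,0}$.
\end{fact}

\subsection{Secure computation}

The next three results are used only in Section~\ref{sec:tight}.

\begin{theorem}[summation~\cite{IKOS06,BBGN}]\label{thm:sum}
For every finite abelian group $G$, every $n$ and every $\zeta>0$ there is a randomizer with inputs in $G$ such that the following holds for any set of at most $n$ agents. Their shuffled messages determine the sum of their inputs, and two input vectors with the same sum give shuffled messages within total variation distance $\zeta$.
\end{theorem}

(The cited protocol for cyclic groups is run once per cyclic factor.) So, up to distance $\zeta$, the messages of any set of agents are a randomized function of their sum.

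\begin{theorem}[\cite{BEGI}, two-party case]\label{thm:two}
Let $X,Y$ be finite, $f:X^2\to Y$ and $\zeta>0$. There is a two-agent shuffle protocol that outputs $f(x_1,x_2)$ with probability at least $1-\zeta$, and in which two input pairs with the same value of $f$ give shuffled messages within total variation distance $\zeta$.
\end{theorem}

For $f:X^n\to Y$ and $H\subseteq[n]$, the \emph{residual function} $f(x_H,\cdot)$ is obtained by fixing the inputs in $H$.

\begin{theorem}[\cite{BGW,AL}, with broadcast implemented by~\cite{PSL}]\label{thm:bgw}
Let $X,Y$ be finite and $f:X^n\to Y$. There is a synchronous interactive protocol over private pairwise channels, with boundedly many rounds and bounded message length, that gives $f(x)$ to all parties and is perfectly secure against a malicious adversary controlling any fixed set of fewer than $n/3$ parties. In particular, if $H$ is the set of honest parties, then for each adversary the joint distribution of its view and the honest outputs depends on $x_H$ only through $f(x_H,\cdot)$.
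\end{theorem}

\subsection{Tail inequalities}

We use Hoeffding's inequality: the mean of $r$ independent variables in $[-1,1]$ exceeds its expectation by $t$ with probability at most $e^{-rt^2/2}$. We also use the Chernoff bounds for a sum $X$ of independent indicators: $\Pr[X\le\E X/2]\le e^{-\E X/8}$, and $\Pr[X\ge2\mu]\le e^{-\mu/3}$ whenever $\mu\ge\E X$. Finally, $\Pr[\mathbf{Bin}(n,\rho)\le\lceil\rho n\rceil]\ge1/2$~\cite{KB}.

\section{Lower bounds on the sample complexity of parity learning}

\subsection{From robustness to undetectable changes of distribution}

For a distribution $Q$ on $Z$, write $Qf=\E_{z\sim Q}f(z)$.

\begin{definition}
Let $Q_\omega$ be a distribution on $Z$ that depends on a random index $\omega$. It is \emph{$\kappa$-concentrated around $Q$} if $\E_\omega(Q_\omega f-Qf)^2\le\kappa^2$ for every $f:Z\to[-1,1]$.
\end{definition}

This is the quantity used by Duchi, Jordan, and Wainwright~\cite{DJW} and by Cheu and Ullman~\cite{CU}. Proposition~\ref{prop:local} is a variant of the local-model bound of the former. Proposition~\ref{prop:switch} is the hybrid argument of the latter, applied directly to a shuffle protocol and to several agents per step.

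\begin{proposition}\label{prop:local}
Let $C_1,\ldots,C_g$ be randomized maps from $Z$ to a countable set, with $C_l(z)\approx_{\eps,\delta}C_l(z')$ for all $l,z,z'$. If $Q_\omega$ is $\kappa$-concentrated around $Q$, then
$$\E_\omega\,\TV\Big(\bigotimes_l C_l(Q_\omega),\bigotimes_l C_l(Q)\Big)\le13\eps\kappa\sqrt g+3g\delta.$$
\end{proposition}

\begin{proof}
Consider one map $C$. Let $p_z$ be the mass function of $C(z)$, and let $p=p_{z_0}$ for some fixed $z_0$. Clip $p_z$ pointwise to $[e^{-\eps}p,e^\eps p]$. This removes mass at most $\delta$ and adds mass at most $\delta$, and the new total mass lies in $[1-\delta,1+\delta]\cap[e^{-\eps},e^\eps]$. Normalizing gives a distribution $\tilde p_z$ with
$$\|\tilde p_z-p_z\|_1\le3\delta\qquad\text{and}\qquad e^{-2\eps}p\le\tilde p_z\le e^{2\eps}p.$$
Let $\tilde C(z)$ have distribution $\tilde p_z$. Replacing every $C_l$ by $\tilde C_l$ moves each of the two product distributions by at most $3g\delta/2$.

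For $s$ in the support of $p$, write $\tilde p_z(s)=p(s)(1+(e^{2\eps}-1)f_s(z))$, where $|f_s|\le1$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence,
$$\E_\omega\,\mathrm{KL}\big(\tilde C(Q_\omega)\,\|\,\tilde C(Q)\big)\le\sum_s\frac{p(s)^2(e^{2\eps}-1)^2\,\E_\omega(Q_\omega f_s-Qf_s)^2}{e^{-2\eps}p(s)}\le e^{2\eps}(e^{2\eps}-1)^2\kappa^2\le302\,\eps^2\kappa^2.$$
The divergence is additive over products. By the inequalities of Pinsker and Jensen, the expected distance between the modified products is at most $\sqrt{151g}\,\eps\kappa$.
\end{proof}

\begin{proposition}[switching]\label{prop:switch}
Consider an $(\eps,\delta,\gamma)$-robust protocol, a set $I$ of $m$ agents, and an integer $g\ge1$ with $g(\lceil\gamma n\rceil-1)\le n-m$. Let the agents outside $I$ have independent inputs whose distributions do not depend on $\omega$. Let $\mathcal S(Q')$ be the distribution of $S_{[n]}$ when the agents in $I$ draw their inputs independently from $Q'$. If $Q_\omega$ is $\kappa$-concentrated around $Q$, then
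$$\E_\omega\,\TV\big(\mathcal S(Q_\omega),\mathcal S(Q)\big)\le13\eps\kappa\Big(\frac m{\sqrt g}+\sqrt m\Big)+3m\delta\le m(26\eps\kappa+3\delta).$$
\end{proposition}

\begin{proof}
Choose disjoint sets $H_1,\ldots,H_g$ of $\lceil\gamma n\rceil-1$ agents each, outside $I$. Divide $I$ into $\lfloor m/g\rfloor$ batches of size $g$ and at most one smaller batch. Change the batches from $Q_\omega$ to $Q$ one at a time.

For a batch $\{i_1,\ldots,i_{g'}\}$, let $C_l(z)$ be $S_{H_l\cup\{i_l\}}$ when agent $i_l$ holds $z$ and the agents of $H_l$ draw their inputs as prescribed. The map $C_l$ does not depend on $\omega$, and robustness gives $C_l(z)\approx_{\eps,\delta}C_l(z')$. For fixed $\omega$, the messages of all remaining agents are independent of these $g'$ multisets, and have the same distribution before and after the change. Adding them cannot increase the distance. By Proposition~\ref{prop:local}, the step costs at most $13\eps\kappa\sqrt{g'}+3g'\delta$ in expectation. Summing over the batches proves the claim.
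\end{proof}

\subsection{From undetectable changes to hardness of learning}

Let $Q_v$ be the distribution of $(x,\langle v,x\rangle)$ for uniform $x$, and let $U$ be uniform on $Z$. For a matrix $A\in\F_2^{d\times j}$, let $Q_{v,A}$ be the distribution of
$$(Aw,\langle v,Aw\rangle)=(Aw,\langle A^\top v,w\rangle),\qquad w\text{ uniform in }\F_2^j\setminus\{0\}.$$
Note that $Q_{v,A}$ depends on $v$ only through the $j$ bits $A^\top v$.

\begin{proposition}\label{prop:conc}
\begin{enumerate}
\item[(a)] For fixed $v$ and uniform $A$, the distribution $Q_{v,A}$ is $(2^j-1)^{-1/2}$-concentrated around $Q_v$.
\item[(b)] For $v$ uniform in a set $V\subseteq\F_2^d$, the distribution $Q_v$ is $|V|^{-1/2}$-concentrated around $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The points $Aw$, $w\ne0$, are uniform and pairwise independent. So $Q_{v,A}f$ is an average of $2^j-1$ pairwise independent variables with mean $Q_vf$ and variance at most $1$.

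(b) Write $f(x,y)=f_0(x)+(-1)^yf_1(x)$, where $|f_1|\le1$. Then $Q_vf-Uf=\hat f_1(v)$, and Fact~\ref{fact:parseval} applies.
\end{proof}

In the next two propositions the protocol is $(\eps,\delta,\gamma)$-robust and the target is $c_{v,0}$ for a uniformly random $v$. \emph{Success} means that the output has error at most $\alpha$, where $\alpha<1/2$.

\begin{proposition}[uniform examples]\label{prop:unif}
Let $L=\lceil1/(1-\gamma)\rceil$ and suppose $j=\lfloor d/L\rfloor\ge1$. Under the uniform distribution, the probability of success is at most
$$37n\eps2^{-j/2}+3n\delta+\frac{2^{-j}}{(1-2\alpha)^2}.$$
\end{proposition}

\begin{proof}
Since $n-\lceil\gamma n\rceil+1>(1-\gamma)n\ge n/L$, we can partition the agents into blocks $I_1,\ldots,I_L$, each of size at most $n-\lceil\gamma n\rceil+1$. Proposition~\ref{prop:switch} applies to each block with $g=1$.

Draw $v$ and $A_1,\ldots,A_{L-1}\in\F_2^{d\times j}$ uniformly and independently. Given these, we define experiments in which the agents draw independent inputs:
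\begin{itemize}
\item In experiment $\ell$, for $0\le\ell<L$, block $I_r$ draws from $Q_{v,A_r}$ if $r\le\ell$ and from $Q_v$ if $r>\ell$.
\item Experiment $L$ is experiment $L-1$, except that block $I_L$ draws from $U$.
\end{itemize}
In all of them, success is measured against $c_{v,0}$ under the uniform distribution. Experiment $0$ is the real execution.

Let $1\le\ell<L$, and condition on $v$ and on all matrices other than $A_\ell$. Experiments $\ell-1$ and $\ell$ differ only in block $I_\ell$, and no other block depends on $A_\ell$. Apply Propositions~\ref{prop:switch} and~\ref{prop:conc}(a) with $\omega=A_\ell$. As $2^j-1\ge2^{j-1}$ and $26\sqrt2<37$, the two success probabilities differ by at most $|I_\ell|(37\eps2^{-j/2}+3\delta)$.

To compare experiments $L-1$ and $L$, condition instead on all the matrices and on $A_1^\top v,\ldots,A_{L-1}^\top v$. This fixes the input distributions of the first $L-1$ blocks. It leaves $v$ uniform in an affine subspace $V$ of dimension at least $d-(L-1)j\ge j$. Apply Propositions~\ref{prop:switch} and~\ref{prop:conc}(b) with $\omega=v$. They bound the average over $v$ of the distance for fixed $v$, so they cover events that depend on $v$, such as success. The two success probabilities differ by at most $|I_L|(26\eps2^{-j/2}+3\delta)$.

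Under the same conditioning, the output of experiment $L$ is independent of $v$. By Fact~\ref{fact:parseval}, it succeeds with probability at most $(1-2\alpha)^{-2}/|V|$. Adding the $L$ differences gives the bound.
\end{proof}

For distribution-free learners we use a point mass as padding, as in~\cite{NY}.

\begin{proposition}[padded examples]\label{prop:pad}
Let $2\alpha<\rho\le1-\gamma$. Let $P$ draw a uniform point with probability $\rho$, and the point $0$ otherwise. Put $m=\lceil\rho n\rceil$ and $g=\lfloor(1-\rho)/\gamma\rfloor$. Under $P$, the probability of success is at most
$$\frac12+13\eps2^{-d/2}\Big(\frac m{\sqrt g}+\sqrt m\Big)+3m\delta+\frac{2^{-d}}{(1-2\alpha/\rho)^2}.$$
\end{proposition}

\begin{proof}
Let $I$ be the set of agents that draw from the uniform component. It is independent of $v$, and $|I|\le m$ with probability at least $1/2$. Condition on such an $I$. All other agents hold $(0,0)$. We have $g\ge1$, and $g(\lceil\gamma n\rceil-1)$ is an integer that is at most $(1-\rho)n$, hence at most $n-m$.

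By Propositions~\ref{prop:switch} and~\ref{prop:conc}(b), switching $I$ from $Q_v$ to $U$ changes the success probability by at most the two middle terms. After the switch the output is independent of $v$. Error at most $\alpha$ under $P$ implies error at most $\alpha/\rho$ under the uniform distribution, so Fact~\ref{fact:parseval} gives the last term.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M$ be an $(\eps,\delta,\gamma)$-robust protocol for $n$ agents, and let $L=\lceil1/(1-\gamma)\rceil$.
\begin{enumerate}
\item[(i)] If $M$ $\alpha$-learns under the uniform distribution, where $\alpha<1/2$ and $(1-2\alpha)^2\ge2^{3-d/L}$, then
$$n=\Omega\left(\min\left\{\frac{2^{d/(2L)}}\eps,\ \frac1\delta\right\}\right),$$
with an absolute implied constant.
\item[(ii)] Fix $0<a<1/2$ and let $d$ be sufficiently large in terms of $a$. If $M$ is a distribution-free $\alpha$-learner with $0<\alpha\le a(1-\gamma)$, then
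$$n=\Omega\left(\frac1\alpha\min\left\{\frac{2^{d/2}}{\eps\sqrt\gamma},\ \frac{2^d}{\eps^2},\ \frac1\delta\right\}\right),$$
with an implied constant that depends only on $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The assumption gives $j\ge3$. Since $j>d/L-1$, it also bounds the last term in Proposition~\ref{prop:unif} by $1/4$. Hence $37n\eps2^{-j/2}+3n\delta\ge1/2$.

(ii) Let $a'=(a+1/2)/2$ and $\rho=\alpha/a'$. Then $2\alpha/\rho=2a'<1$ and $\rho\le(a/a')(1-\gamma)$, so Proposition~\ref{prop:pad} applies, with $g\ge(1-a/a')/(2\gamma)$. For large $d$ its last term is at most $1/8$. Therefore
$$13\eps2^{-d/2}\Big(\frac m{\sqrt g}+\sqrt m\Big)+3m\delta\ge\frac18,$$
and $m$ is at least a constant times the minimum in the statement.

It remains to remove the rounding in $m$. With probability at least $1-\rho n$ no agent draws from the uniform component, and then the output is independent of $v$. So $3/4\le\rho n+1/8$, which gives $m=\lceil\rho n\rceil\le2\rho n=2\alpha n/a'$.
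\end{proof}

Taking $\gamma=1/3$ and $a=3/8$ in part (ii) covers the range $\alpha<1/4$ considered in~\cite{NY}.

\section{Tightness of the lower bounds}\label{sec:tight}

In this section $\delta>0$.

\subsection{A distribution-free learner}

We follow~\cite{BBGN,NY} in using divisible noise, but add it to the histogram of the examples. The distribution $\mathrm{Polya}(r,p)$ on the nonnegative integers has moment generating function $((1-p)/(1-pe^s))^r$. The parameter $r$ adds under convolution, and the difference of two independent $\mathrm{Polya}(1,p)$ variables takes the value $i$ with probability proportional to $p^{|i|}$.

\begin{theorem}\label{thm:df}
For $0<\alpha<1/2$ there is an $(\eps,\delta,\gamma)$-robust distribution-free $\alpha$-learner with $n=\lceil100\sqrt{d2^d/\gamma}/(\alpha\eps)\rceil$.
\end{theorem}

\begin{proof}
Each agent forms the indicator vector of its example in $\mathbb Z^Z$. To every coordinate it adds an independent difference of two $\mathrm{Polya}(1/(\gamma n),e^{-\eps/2})$ variables. The vectors are summed using Theorem~\ref{thm:sum} with $\zeta=\delta/4$, modulo an integer so large that wraparound has probability at most $0.01$. The analyzer estimates the number of mistakes of each parity by adding the $2^d$ relevant coordinates, and outputs a parity with the smallest estimate.

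For $|H|\ge\gamma n$, the noise of $H$ in each coordinate contains an independent difference of two $\mathrm{Polya}(1,e^{-\eps/2})$ variables. The histogram has $\ell_1$-sensitivity $2$, so the sum over $H$ is $(\eps,0)$-differentially private. Fact~\ref{fact:perturb} gives robustness.

Let $r=2^d/\gamma$. For $|s|\le\eps/4$, the noise $\nu$ in one estimate satisfies
$$\E e^{s\nu}=\Big(1-\frac{\cosh s-1}{\cosh(\eps/2)-1}\Big)^{-r}\le(1-4s^2/\eps^2)^{-r}\le e^{8rs^2/\eps^2}.$$
Taking $s=\pm(\eps/4)\sqrt{d/r}$ gives $\Pr[|\nu|\ge24\sqrt{dr}/\eps]\le2e^{-5.5d}$. So with probability at least $0.95$ all $2^{d+1}$ estimates are off by less than $\alpha n/4$. Since $\alpha n\ge100d$, the Chernoff bound shows that with probability at least $0.99$ every parity of error greater than $\alpha$ makes at least $\alpha n/2$ mistakes. The target makes none, so the output has error at most $\alpha$.
\end{proof}

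\subsection{A uniform distribution learner with exponent $d/4$}

Both of our learners for the uniform distribution add noise to many statistics, and arrange that on any pair of neighbors only $K$ of them can be observed. A \emph{statistic} is a function $q:Z\to\{-1,0,1\}$.

The noise has to be bounded and nonnegative, and we generate it as follows. Let $\lambda=\gamma^{-1}\ln(8/\delta)$ and assume $n\ge\lambda$. Each agent \emph{volunteers} independently with probability $\lambda/n$. A volunteer $i$ draws $\xi_{i,q}$ from a distribution $\mathcal N$, independently for every statistic $q$ in use. Other agents set $\xi_{i,q}=0$. The \emph{noisy total} of $q$ over $H$ is $\sum_{i\in H}(q(z_i)+\xi_{i,q})$. By Markov's inequality, there are at most $20\lambda$ volunteers with probability at least $0.95$.

\begin{proposition}\label{prop:noise}
For every $K\ge1$ there is a distribution $\mathcal N$ on $\{0,\ldots,B\}$, where $B=O(\sqrt K\log(K/\delta)/\eps)$, with the following property. For any $H$ with $|H|\ge\gamma n$ and any fixed collection of at most $K$ statistics, their noisy totals over $H$, together with the number of volunteers in $H$, are $(\eps,\delta/2)$-differentially private.
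\end{proposition}

\begin{proof}
The vector of totals has $\ell_2$-sensitivity at most $2\sqrt K$. Adding Gaussian noise of standard deviation $O(\sqrt{K\log(1/\delta)}/\eps)$ makes it $(\eps,\delta/8)$-differentially private~\cite[Theorem~A.1]{DR}. The totals are integers, so rounding the noise is post-processing. Choose an even $B$ of the stated size so that all the rounded values lie in $[-B/2,B/2]$ except with probability $\delta/16$. Let $\mathcal N$ be the rounded Gaussian, clipped to this interval and shifted by $B/2$. By Fact~\ref{fact:perturb}, the noise of one volunteer gives $(\eps,3\delta/8)$-differential privacy.

The set of volunteers is independent of the data, and the noise of further volunteers is post-processing. Finally, $H$ contains no volunteer with probability at most $e^{-\gamma\lambda}=\delta/8$.
\end{proof}

To hide large totals we use the encoding of a capped sum by the rank of a matrix~\cite{HIKR}. For a finite field $\K$, let $\Rk_\K(\tau,a)$ be the distribution of $A_1A_2^\top$, where $A_1,A_2\in\K^{\tau\times a}$ are independent and uniform. A sum of independent samples from $\Rk_\K(\tau,a)$ and $\Rk_\K(\tau,a')$ has distribution $\Rk_\K(\tau,a+a')$. A sample has rank at most $a$. If $a\ge\tau$, then $A_1$ has rank $\tau$ except with probability $2/|\K|$, so the sample is within distance $2/|\K|$ of a uniform matrix.

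Algorithm~\ref{alg:quarter} encodes the number of mistakes of each parity in this way, so that only parities with few mistakes are visible. There can be many of those if the honest examples are concentrated on a subspace. For that case the algorithm has a test which, when it fails, makes the encoded counts unreadable. This is in the spirit of propose-test-release~\cite{DL}.

The parameters are
$$j=\lceil d/2\rceil,\quad k=\lceil\log_2(16/\gamma)\rceil,\quad K=2^j+2^{d-j+k},\quad\tau_1=8n,\quad\tau_2=\Big\lfloor\frac{\gamma n}{2(k+1)}\Big\rfloor.$$
Let $\mathcal N$ and $B$ be given by Proposition~\ref{prop:noise}, and let $n=\lceil C(d/\gamma^2+k\lambda B/\gamma)\rceil$ for a large absolute constant $C$. Fix a $j$-dimensional subspace $F\subseteq\F_2^d$, and let $\mathcal W$ be the set of its $k$-dimensional subspaces (empty if $k>j$). The statistics are $\chi_u(x)$ for $u\in F$ and $\mathbf 1[c(x)\ne y]$ for each parity $c$. Let $\K$ be a finite field of size at least $2^{d+8}/\delta$, and let $\K'$ be its extension of degree $2^{d+1}\tau_2^2$. As an additive group, we identify $\K'$ with the tuples of $\tau_2\times\tau_2$ matrices over $\K$ indexed by the parities.

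\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\caption{LockedCounts, a robust learner for the uniform distribution\label{alg:quarter}}
\textbf{Agent $i$, holding $(x_i,y_i)$:}\;
Draw the noise values $\xi_{i,u}$ for $u\in F$ and $\xi_{i,c}$ for all parities $c$.\;
For each $W\in\mathcal W$, let $a_{i,W}=\sum_{u\in W}(\chi_u(x_i)+\xi_{i,u})$. Draw $X_{i,W}\sim\Rk_{\K'}(\tau_1,a_{i,W})$ and a uniform $s_{i,W}\in\K'$.\;
For each parity $c$, draw $Y_{i,c}\sim\Rk_\K\big(\tau_2,\mathbf 1[c(x_i)\ne y_i]+\xi_{i,c}\big)$.\;
Submit $\big((X_{i,W}+s_{i,W}\Id)_{W\in\mathcal W},\ (Y_{i,c})_c+\sum_{W}s_{i,W}\big)$ to the protocol of Theorem~\ref{thm:sum} with $\zeta=\delta/16$.\;
\textbf{Analyzer, on receiving the sum $((X'_W)_W,Y')$:}\;
For each $W$, find $s_W\in\K'$ such that $X'_W-s_W\Id$ has rank less than $\tau_1/2$.\;
Compute $(Y_c)_c=Y'-\sum_Ws_W$ and output a parity $c$ for which $Y_c$ is singular. If either step is impossible, output $c_{0,0}$.\;
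\end{algorithm}

The sum $\sum_{u\in W}\chi_u(x)$ equals $2^k$ for $x\in W^\perp$ and $0$ otherwise, so $a_{i,W}\ge0$.

\begin{proposition}\label{prop:qpriv}
Algorithm~\ref{alg:quarter} is $(\eps,\delta,\gamma)$-robust.
\end{proposition}

\begin{proof}
Fix $H$ with $|H|\ge\gamma n$ and neighbors $z,z'$. We omit the index $i$ to denote a sum over $H$. Given the noise, the matrices $X_W$ and $Y_c$ are independent. Their parameters are determined by the noisy totals of the $\chi_u$ and of the mistakes of $c$, respectively. The $s_W$ are uniform and independent of each other and of the matrices.

Call a dataset \emph{degenerate} if, for some $W\in\mathcal W$, at least $\gamma n/2$ agents of $H$ have $x_i\in W^\perp$.

\emph{Case 1: both datasets are degenerate.} Consider either one, and let $W$ be its witness. The noise is nonnegative, so $a_W\ge2^k\gamma n/2\ge\tau_1$ and $X_W$ is within $2/|\K'|$ of uniform. If $X_W$ were uniform, then $X_W+s_W\Id$ would be independent of $s_W$, and the second component of the sum would be uniform and independent of the first. Hence replacing the second component by an independent uniform element changes the distribution of the sum by at most $4/|\K'|\le\delta/16$. The result is a randomized function of the $2^j$ noisy totals of the $\chi_u$.

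\emph{Case 2: one dataset, say $z$, is not degenerate.} Let $J$ be the set of parities that make at most $\tau_2$ mistakes on $z_H$. We claim that $|J|\le2^{d-j+k}$. Divide the parities $c_{v,b}$ into $2^{d-j+1}$ classes according to $b$ and the coset $v+F$. Suppose a class has more than $2^{k-1}$ members in $J$. Among them are $c_{v_0,b},\ldots,c_{v_k,b}$ such that the differences $v_l-v_0$ are linearly independent, and these differences span some $W\in\mathcal W$. If all $k+1$ parities are correct on $(x_i,y_i)$, then $x_i\in W^\perp$. This holds for at least $|H|-(k+1)\tau_2\ge\gamma n/2$ agents, a contradiction. The claim follows.

A parity outside $J$ makes at least $\tau_2$ mistakes on each of $z_H$ and $z'_H$. Replacing $Y_c$ by an independent uniform matrix for all $c\notin J$ therefore changes either distribution by at most $2^{d+2}/|\K|\le\delta/16$. The result is a randomized function of $2^j+|J|\le K$ noisy totals.

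In each case the same statistics and the same randomized function serve for $z$ and $z'$. Including the error of summation, $S_H(z)$ and $S_H(z')$ are within $\delta/8$ of the outputs of this function. Proposition~\ref{prop:noise} and Fact~\ref{fact:perturb} give $S_H(z)\approx_{\eps,\delta}S_H(z')$.
\end{proof}

\begin{proposition}[learning]\label{prop:qlearn}
On uniform examples, Algorithm~\ref{alg:quarter} outputs the target with probability at least $3/4$.
\end{proposition}

\begin{proof}
For large $C$ we have $20\lambda B<\min\{2^{-k}n,\tau_2\}$. By the inequalities of Markov and Hoeffding, the following hold together with probability at least $0.9$: there are at most $20\lambda$ volunteers; $\sum_i\chi_u(x_i)\le2^{-k}n$ for all nonzero $u\in F$; and every parity other than the target makes at least $n/4\ge\tau_2$ mistakes. Condition on examples and noise for which they hold.

For each $W$, the term $u=0$, the other terms, and the noise each contribute at most $n$ to $\sum_ia_{i,W}$. So $\sum_iX_{i,W}$ has rank at most $3n<\tau_1/2$, and $\sum_is_{i,W}$ satisfies the analyzer's condition. No other value does, since a nonzero multiple of $\Id$ has rank $\tau_1$. The analyzer therefore recovers all the matrices $Y_c=\sum_iY_{i,c}$.

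The matrix of the target has rank at most $20\lambda B<\tau_2$, so it is singular. Every other $Y_c$ is within $2/|\K|$ of uniform, and is singular with probability at most $4/|\K|$. The probability that any of them is singular is at most $2^{d+3}/|\K|\le1/64$.
\end{proof}

Since $K=O(2^{d/2}/\gamma)$, Propositions~\ref{prop:qpriv} and~\ref{prop:qlearn} give:

\begin{theorem}\label{thm:quarter}
For every $\gamma$ there is an $(\eps,\delta,\gamma)$-robust protocol that identifies the target parity from uniform examples with probability at least $3/4$, with
$$n=\frac{2^{d/4}}\eps\cdot\poly\big(d,1/\gamma,\log(1/\delta)\big).$$
\end{theorem}

\subsection{A uniform distribution learner for $\gamma\ge2/3$}

When fewer than a third of the agents drop out, any function can be evaluated so that only its residual function is revealed. We prove this first, and then design a function whose residuals are private.

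Let $f:X^n\to Y$, and let $\pi$ be the protocol of Theorem~\ref{thm:bgw} for $f$. Pad $\pi$ so that the number of rounds and all message lengths are fixed. The entire conversation between two parties, in both directions, is then a string of a fixed length $\ell$. In Algorithm~\ref{alg:trial} the agents guess an execution of $\pi$ and check their guesses pairwise, much as views are checked in~\cite{IKOS07}. Here $\K$ is a finite field.

\begin{algorithm}[ht]
\DontPrintSemicolon
\LinesNumbered
\caption{Trial, a test of a candidate output $y\in Y$\label{alg:trial}}
Agent $i$ draws coins for $\pi$. For each $j\ne i$ it draws uniform $T_{ij}\in\{0,1\}^\ell$ and $r_{ij},r'_{ij}\in\K$.\;
Agent $i$ runs its part of $\pi$ on $x_i$, reading the incoming messages from the strings $T_{ij}$. It is \emph{content} if its outgoing messages are those recorded in these strings and its output is $y$.\;
Each pair $i<j$ uses Theorem~\ref{thm:two}, on inputs $(T_{ij},r_{ij},r'_{ij})$ and $(T_{ji},r_{ji},r'_{ji})$, to reveal $G_{ij}=r_{ij}+r_{ji}+\mathbf 1[T_{ij}\ne T_{ji}](r'_{ij}+r'_{ji})$.\;
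Agent $i$ sets $s_i=\sum_{j\ne i}r_{ij}$ if it is content, and draws $s_i$ uniformly from $\K$ otherwise. The agents use Theorem~\ref{thm:sum} to reveal $\sum_is_i$.\;
The analyzer accepts if $\sum_is_i=\sum_{i<j}G_{ij}$.\;
\end{algorithm}

\begin{proposition}\label{prop:robust}
Let $X,Y$ be finite, $f:X^n\to Y$ and $\zeta>0$. There is a one-round shuffle protocol that outputs $f(x)$ with probability at least $1-\zeta$, and in which $\TV(S_H(x),S_H(x'))\le\zeta$ whenever $|H|>2n/3$ and $f(x_H,\cdot)=f(x'_H,\cdot)$.
\end{proposition}

\begin{proof}
Run $N$ independent trials for each $y\in Y$, and output a value for which some trial accepts. We ignore the errors of Theorems~\ref{thm:sum} and~\ref{thm:two} until the end.

Consider one trial and a set $H$ with $|H|>2n/3$. Call $(i,j)$ a \emph{boundary pair} if $i\in H$ and $j\notin H$, and let $T_\partial$ be the tuple of strings $T_{ij}$ on boundary pairs. Let $E_H$ be the event that all agents of $H$ are content and $T_{ij}=T_{ji}$ for all distinct $i,j\in H$.

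The messages of $H$ are a randomized function of three things: the triples $(T_{ij},r_{ij},r'_{ij})$ on boundary pairs, the values $G_{ij}$ inside $H$, and $\sum_{i\in H}s_i$. Condition on all strings and on the coins for $\pi$. The boundary values $r_{ij},r'_{ij}$ and the internal values $G_{ij}$ are then independent and uniform. Consider
$$\sum_{i\in H}s_i-\sum_{i<j,\ i,j\in H}G_{ij}-\sum_{i\in H,\ j\notin H}r_{ij}.$$
It is zero if $E_H$ holds. Otherwise it is uniform and independent of the values just listed: either some $s_i$ is a fresh uniform element, or it equals minus the sum of $r'_{ij}+r'_{ji}$ over the mismatched internal pairs, and these terms are masked in $G_{ij}$ by $r_{ij}+r_{ji}$. So the messages of $H$ are a randomized function of $(T_\partial,\mathbf 1[E_H])$, and this function does not depend on $x$.

The tuple $T_\partial$ is uniform. For a value $t$, consider the execution of $\pi$ in which the parties outside $H$ send the messages recorded in $t$, whatever they receive. Let $E'_t$ be the event that they also receive the messages recorded in $t$ and all parties of $H$ output $y$. Fix $T_\partial=t$ and the coins of $H$. By induction on the rounds, $E_H$ holds exactly when $E'_t$ holds and each of the $|H|(|H|-1)$ internal strings equals the corresponding conversation of this execution. Thus
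$$\Pr[E_H\mid T_\partial=t]=2^{-\ell|H|(|H|-1)}\Pr[E'_t].$$
By Theorem~\ref{thm:bgw}, $\Pr[E'_t]$ depends on $x_H$ only through $f(x_H,\cdot)$. The same is then true of the distribution of the messages of $H$, in one trial and hence in all trials together.

For $H=[n]$, this calculation shows that a trial accepts with probability at least $2^{-\ell n(n-1)}$ if $y=f(x)$, and with probability $1/|\K|$ otherwise. Take $N\ge2^{\ell n(n-1)}\ln(3/\zeta)$ and $|\K|\ge3N|Y|/\zeta$, so that each of the two kinds of failure has probability at most $\zeta/3$. Finally, choose the errors of the finitely many uses of Theorems~\ref{thm:sum} and~\ref{thm:two} to add up to at most $\zeta/3$.
\end{proof}

We now construct the function. Let $D=d+1$ and $\theta=1-\gamma\le1/3$, and regard examples as points of $\F_2^D$. For a sequence $z$ of at most $n$ points and $u\in\F_2^D$, define the \emph{score} and the \emph{potential}
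$$\sigma_u(z)=\frac Dn\sum_i\chi_u(z_i)\in[-D,D],\qquad\Phi(z)=\sum_{u\in\F_2^D}2^{\sigma_u(z)-D}.$$
Additional points can lower an individual score. They cannot lower the potential, by the expansion that underlies Griffiths' inequality~\cite{Griffiths}.

\begin{proposition}\label{prop:mono}
Appending a point to $z$ does not decrease $\Phi(z)$.
\end{proposition}

\begin{proof}
Let $z$ have length $m$, and let $\eta=(D\ln2)/n$. Then $2^{\sigma_u(z)}=\prod_i(\cosh\eta+\chi_u(z_i)\sinh\eta)$. Expanding and averaging over $u$ gives
$$\Phi(z)=\sum_{I\subseteq[m]:\ \sum_{i\in I}z_i=0}(\cosh\eta)^{m-|I|}(\sinh\eta)^{|I|}.$$
A new point multiplies each existing term by $\cosh\eta\ge1$ and adds nonnegative terms.
\end{proof}

\begin{proposition}\label{prop:thresh}
Let $\Lambda=640D^4$ and $K=16\Lambda2^{\theta D}$. There are thresholds $t_u\in\{1,\ldots,D\}$, for $u\ne0$, such that for every $n$ and every sequence $z$ of at most $n$ points:
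\begin{enumerate}
\item[(a)] if $\Phi(z)\ge\Lambda$, then at least two nonzero $u$ satisfy $\sigma_u(z)\ge t_u$;
\item[(b)] if $\Phi(z)<\Lambda$, then at most $K$ nonzero $u$ satisfy $\sigma_u(z)\ge t_u-\theta D-1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first reduce to finitely many score vectors by subsampling, as in~\cite{BLR}. Introduce a blank symbol $*$ with $\chi_u(*)=0$, and let $r=4D^3$. Let $\Sigma$ be the set of vectors $\sigma'$ of the form $\sigma'_u=\frac Dr\sum_{l=1}^r\chi_u(w_l)$, where $w_l\in\F_2^D\cup\{*\}$. Then $|\Sigma|\le2^{8D^4}$. Pad $z$ to length $n$ with blanks and sample $r$ entries with replacement. By Hoeffding's inequality, the resulting $\sigma'$ satisfies $\|\sigma'-\sigma(z)\|_\infty\le1$ except with probability $2^{D+1}e^{-2D}<1$. So every $z$ has such an approximation in $\Sigma$, and $\Phi'=\sum_u2^{\sigma'_u-D}$ is within a factor of $2$ of $\Phi(z)$. It suffices to ensure, for every $\sigma'\in\Sigma$:
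\begin{enumerate}
\item[(a$'$)] if $\Phi'\ge\Lambda/2$, then at least two nonzero $u$ satisfy $t_u\le\sigma'_u-1$;
\item[(b$'$)] if $\Phi'\le2\Lambda$, then at most $K$ nonzero $u$ satisfy $t_u\le\sigma'_u+\theta D+2$.
\end{enumerate}

Draw the thresholds independently, with $\Pr[t_u\le s]=2^{s-D}$ for $s=1,\ldots,D$. For every real $s$ we have $\Pr[t_u\le s]\le2^{s-D}$, and for real $s\le D$ we have $\Pr[t_u\le s]\ge2^{s-1-D}-2^{-D}$.

The count in (a$'$) has expectation at least $(\Phi'-1)/4-1\ge\Lambda/10$. So (a$'$) fails with probability at most $e^{-\Lambda/80}=e^{-8D^4}$. The count in (b$'$) has expectation at most $2^{\theta D+2}\Phi'\le K/2$. So (b$'$) fails with probability at most $e^{-K/6}\le e^{-8D^4}$. Since $2|\Sigma|e^{-8D^4}<1$, suitable thresholds exist.
\end{proof}

Fix such thresholds. Let $\mathcal N$ and $B$ be given by Proposition~\ref{prop:noise} for this $K$; the statistics are the $\chi_u$ with $u\ne0$. Let $n$ be the least integer that is not divisible by $3$ and is at least $C(D\lambda B+D^3)$, for a large absolute constant $C$. In particular,
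\begin{equation}\label{eq:slack}
\frac Dn(20\lambda B+2)\le\frac12.
\end{equation}

The input of agent $i$ to the function $f$ consists of $z_i$, a bit that says whether it volunteered, and values $\xi_{i,u}\in\{0,\ldots,B\}$. The domain of $f$ includes only inputs in which non-volunteers have zero noise. Say that a nonzero $u$ \emph{passes} if
$$\sigma_u(z)+\frac Dn\sum_i\xi_{i,u}\ge t_u.$$
If there are at most $20\lambda$ volunteers and exactly one $u$ passes, then $f$ returns that $u$. Otherwise it returns $\bot$. In the protocol \emph{UniquePass}, the agents draw their noise and evaluate $f$ using Proposition~\ref{prop:robust} with $\zeta=\delta/8$.

\begin{proposition}\label{prop:hpriv}
UniquePass is $(\eps,\delta,\gamma)$-robust.
\end{proposition}

\begin{proof}
Fix $H$ with $|H|\ge\gamma n$ and neighbors $z,z'$. As $\gamma\ge2/3$ and $3\nmid n$, we have $|H|>2n/3$. So, up to distance $\delta/8$, the messages of $H$ are a randomized function of the residual function of $f$. The latter is a random object, determined by the examples and the noise of $H$. By Fact~\ref{fact:perturb}, it suffices to show that its distributions under $z$ and $z'$ satisfy $\approx_{\eps,\delta/2}$.

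\emph{Case 1: $\Phi(z_H)\ge\Lambda$ and $\Phi(z'_H)\ge\Lambda$.} By Proposition~\ref{prop:mono}, every completion of either sequence has potential at least $\Lambda$. Noise is nonnegative, so at least two vectors pass by Proposition~\ref{prop:thresh}(a). Both residual functions are identically $\bot$.

\emph{Case 2: one potential, say $\Phi(z_H)$, is less than $\Lambda$.} Let $J$ be the set of nonzero $u$ with $\sigma_u(z_H)\ge t_u-\theta D-1$. By Proposition~\ref{prop:thresh}(b), $|J|\le K$. Consider any completion of the inputs of $H$, under either dataset. If it has more than $20\lambda$ volunteers, the value is $\bot$. Otherwise, compare the noisy score of $u$ with $\sigma_u(z_H)$. The examples outside $H$ add at most $\theta D$. The noise and the changed example together add at most $1/2$, by~\eqref{eq:slack}. Hence no $u\notin J$ passes.

Under both datasets, the residual function is therefore determined in the same way by the number of volunteers in $H$ and the noisy totals of $\chi_u$, $u\in J$. Proposition~\ref{prop:noise} completes the proof.
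\end{proof}

\begin{theorem}\label{thm:high}
For every $\gamma\in[2/3,1)$ there is an $(\eps,\delta,\gamma)$-robust protocol that identifies the target parity from uniform examples with probability at least $3/4$, with
$$n=\frac{2^{(1-\gamma)d/2}}\eps\cdot\poly\big(d,\log(1/\delta)\big).$$
The polynomial does not depend on $\gamma$.
\end{theorem}

\begin{proof}
Run two independent copies of UniquePass with parameters $(\eps/2,\delta/2)$, where copy $b'\in\F_2$ receives the points $(x_i,y_i+b')$. If exactly one copy $b'$ returns a vector, and it has the form $(v,1)$, output $c_{v,b'}$. Otherwise output $c_{0,0}$. Robustness follows from Proposition~\ref{prop:hpriv} and composition. The bound on $n$ follows from $\sqrt K=O(D^22^{\theta D/2})$.

Let the target be $c_{v,b}$, and let $u^*=(v,1)$. The score of $u^*$ is $D$ in copy $b$ and $-D$ in the other copy. For $u\notin\{0,u^*\}$, the values $\chi_u(z_i)$ in each copy are independent uniform signs. By Hoeffding's inequality, all these scores are below $1/2$ except with probability $2^{D+1}e^{-n/(8D^2)}\le0.05$. Both copies have at most $20\lambda$ volunteers except with probability $0.1$, and then the noise adds at most $1/2$ to each score.

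In that event, since $1\le t_u\le D$, only $u^*$ passes in copy $b$ and nothing passes in the other copy. The two evaluations err with total probability at most $\delta/8\le1/16$. The overall failure probability is less than $1/4$.
\end{proof}

For $\gamma\le1/2$ we have $L=2$, and Theorem~\ref{thm:quarter} attains the exponent $d/(2L)$ of Theorem~\ref{thm:main}(i). For $\gamma=1-1/L$ with $L\ge3$, Theorem~\ref{thm:high} attains it. We leave open the exact exponent for the other values of $\gamma$, and the factor $\sqrt d$ between Theorems~\ref{thm:main}(ii) and~\ref{thm:df}.

\end{document}
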